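# Pruning a Same-Distribution Data Pool to a Few Neighbors: The Exact Exponent for Same-Label Confidence Gain

Claude

*Autonomous unpublished manuscript*

Li, Yu and Koudas acquire $B$ samples from a pool $\mathcal D$ to raise the confidence, on an evaluation set $\mathcal E$, of a model trained on $\mathcal T$. To save time they keep only the $k$ nearest pool neighbors of each evaluation sample, with a guarantee that a fraction $B/|\mathcal E|$ of the improvement survives. We determine how far this guarantee can be strengthened. It is valid for the same-label part of the improvement, which we call the gain, and we show that it is tight on arbitrary instances. Once the other-label part is counted, no positive guarantee exists. We then use an assumption that their work makes but their bound does not exploit: $\mathcal T$ and $\mathcal D$ follow one distribution. Let them be independent samples of Poisson sizes, with the pool on average $\lambda$ times as large. For fixed $\lambda$, $|\mathcal E|/B\to\infty$ and $k=o(\log(|\mathcal E|/B))$, the fraction of the expected optimal gain that survives under the worst distribution is

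$$\left(\frac{B}{|\mathcal E|}\right)^{\alpha+o(1)},\qquad \alpha=\max\left\{0,\frac{\lambda-1}{\lambda+1}\right\}.$$

Thus pruning costs at most a polylogarithmic factor when the pool is no larger than the training set, and it can cost a polynomial factor as soon as the pool is larger. Discarding part of the pool at random before pruning removes the polynomial factor.

CCS Concepts: • **Theory of computation** → **Approximation algorithms analysis**.

Additional Key Words and Phrases: data acquisition, model confidence, nearest neighbors, percolation

## 1 INTRODUCTION

A model owner who can afford only a few new training samples must decide which ones to buy. Li, Yu and Koudas [8] study this decision when the goal is model confidence. Under their measure, a prediction is confident if a training sample with the same label is near and all training samples with other labels are far.

Scoring a whole pool is expensive, and a data provider may not wish to expose it. Their methods $k$NN-BA and $k$NN-SA therefore work on a candidate set consisting of the $k$ nearest pool neighbors of each evaluation sample, with $k=1$ by default. The approximation guarantee for this step [8, Theorem 4.1] is the ratio $B/|\mathcal E|$. Pruning can lose much because a sample may help many evaluation samples without being a near neighbor of any of them.

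The same work assumes that the training set and the pool follow one distribution, and this ought to help. If many pool samples hide a useful candidate from an evaluation sample, then a training sample is probably among them, and the candidate is not useful after all. We measure the strength of this effect. It changes the exponent of $B/|\mathcal E|$ from $1$ to

$$\max\left\{0,\ \frac{|\mathcal D|-|\mathcal T|}{|\mathcal D|+|\mathcal T|}\right\},$$

and no further. At the proportions $|\mathcal T|:|\mathcal E|:|\mathcal D|=1:4:5$ used in [8], the exponent is $2/3$.

Our guarantees concern the *gain*, the part of the improvement that comes from bringing same-label samples closer. Section 3 shows that the bound of [8] needs this restriction as well. In our matching construction the gain is the whole improvement, so the negative result applies to the original objective. The results are asymptotic in $L=|\mathcal E|/B$, and we do not claim better numerical bounds for small $L$.

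The main difficulty is that neighborhoods may overlap arbitrarily. Many evaluation samples can share the same obstacles, and the expected gain can be dominated by rare training sets. We handle both with a resampling argument, a percolation estimate that allows arbitrary overlaps, and a coupling that turns regions free of training samples into regions free of pool samples.

The contributions are as follows.

- On arbitrary instances, the ratio $B/|\mathcal E|$ is tight for the gain for every $k$, and no positive ratio holds for the full objective (Section 3).
- For same-distribution samples of Poisson sizes in a fixed ratio $\lambda$, one neighbor retains a fraction $\Omega(L^{-\alpha}/\ln^5L)$ of the expected optimal gain, for every distribution and dimension. For exact sample sizes the same holds up to an additive error (Section 4).
- For $\lambda>1$ and $k=o(\log L)$, some distribution in logarithmic dimension limits this fraction to $L^{-\alpha+o(1)}$, even when $\mathcal E$ is drawn from it too (Section 5).
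- In the Poisson model, thinning the pool before pruning brings the exponent for the gain down to $0$ with at most $|\mathcal E|$ candidates (Section 6).

## 2 PRELIMINARIES

This section fixes the notation and the random model.

**Model Confidence.** Samples are labeled points of $\mathbb R^d$, and repeated points count as different samples. The labels are the model's predictions and stay fixed during acquisition. For $e\in\mathcal E$, let $G(e,\mathcal T)$ be the distance from $e$ to the nearest sample of $\mathcal T$ with its label. Let $\bar G(e,\mathcal T)$ be the distance to the nearest one with another label. Following [2, 8], the confidence is $\frac12\sum_e(\bar G(e,\mathcal T)-G(e,\mathcal T))$.

**Gain and Loss.** Acquiring $S\subseteq\mathcal D$ improves the confidence by $g(S)-\bar g(S)$, where

$$g(S)=\tfrac12\sum_{e\in\mathcal E}\big(G(e,\mathcal T)-G(e,\mathcal T\cup S)\big),\qquad \bar g(S)=\tfrac12\sum_{e\in\mathcal E}\big(\bar G(e,\mathcal T)-\bar G(e,\mathcal T\cup S)\big).$$

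We call $g$ the *gain* and $\bar g$ the *loss*. An instance is *loss-free* if $\bar g(\mathcal D)=0$.

**Pruning.** The candidate set $C_k$ contains, for each $e$, the $k$ nearest pool samples with the label of $e$, or all of them if there are fewer. Ties are broken by independent uniform keys attached to the samples. Put

$$V^*=\max_{S\subseteq\mathcal D,\ |S|\le B}g(S),\qquad V_k=\max_{S\subseteq C_k,\ |S|\le B}g(S).$$

Then $V_1\le V_k\le V^*$, and no algorithm restricted to $C_k$ gains more than $V_k$. We write $N=|\mathcal E|$, $L=N/B$ and $\ell=\ln L$. From Section 4 on, $L\ge3$.

*Definition 2.1.* **Same-Distribution Model.** Let $\mu$ be a distribution on labeled points. The training set and the pool consist of independent draws from $\mu$. Their numbers are independent Poisson variables with means $n$ and $\lambda n$. The training set also contains a fixed finite set $\mathcal T_0$ in which every label occurs, so that all distances are finite. In the *exact-size* variant, the numbers of draws are exactly $n$ and $\lambda n$.

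*Definition 2.2.* **Pruning Ratio.** Fix $\lambda,\eta>0$, and let $\mathcal E$ consist of $N=\eta n$ further independent draws from $\mu$. The pruning ratio $R_k$ is the infimum of $\mathbb EV_k/\mathbb EV^*$ over all $d$, $\mu$ and $\mathcal T_0$ with $0<\mathbb EV^*<\infty$.

Throughout, $\alpha=\max\{0,(\lambda-1)/(\lambda+1)\}$. Unspecified constants are positive and depend only on $\lambda$ and, in Section 5, on $\eta$.

## 3 THE STUDY OF ARBITRARY INSTANCES

We first show that a better guarantee requires an assumption on the data, and then that it cannot include the loss.

### 3.1 Tightness for the Gain

The argument of [8] gives $V_1\ge(B/N)V^*$: acquire the nearest neighbors of the $B$ evaluation samples that can gain the most.

**Theorem 3.1.** *For all $k$, $B\le N$ and $0<\delta\le1/4$, there is a loss-free instance with $V^*>0$ and $V_k\le(1+\delta)(B/N)V^*$.*

*Proof.* Let $\mathcal E$ consist of orthonormal vectors $e_1,\dots,e_N$. The training set contains the points $3e_i$. The pool consists of the origin and $k$ copies of each $(2-\delta)e_i$. All these points have one label, and we add a training sample with another label anywhere. The instance is loss-free, and $G(e_i,\mathcal T)=2$.

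The origin gains $N/2$ but is not in $C_k$. A copy of $(2-\delta)e_i$ gains $(1+\delta)/2$ at $e_i$. It gains nothing elsewhere, since $1+(2-\delta)^2>4$. □

### 3.2 The Effect of the Loss

The proof of [8, Theorem 4.1] takes the effect of the chosen samples on the remaining evaluation samples to be nonnegative. Without such a condition the conclusion fails.

**Theorem 3.2.** *For every $k$, there is a planar instance with $N=2$ and $B=1$ in which the best confidence improvement is $1/2$, while no sample of $C_k$ gives a positive improvement. In the same-distribution model with this fixed $\mathcal E$ and any $\lambda$, the ratio of the expected best improvements from $C_k$ and from $\mathcal D$ can be arbitrarily close to $0$.*

*Proof.* Writing labels as superscripts, let $\mathcal E=\{(0,0)^+,(12,0)^-\}$ and $\mathcal T=\{(0,5)^+,(13,0)^-\}$. The pool holds $x=(-4,0)^+$ and $k$ copies of $y=(3,0)^+$. The sample $x$ has gain $1/2$ and loss $0$. The sample $y$ has gain $1$ and loss $2$. Only copies of $y$ are candidates.

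For the random version, take this training set as $\mathcal T_0$. Give $x$ mass $1/n$ and $y$ mass $a/n$, and put the rest on $\mathcal T_0$. The best improvement is $1/2$ if $\mathcal T$ misses both points and $\mathcal D$ contains $x$, and it is $0$ otherwise. To achieve $1/2$ within $C_k$, the pool must also have fewer than $k$ copies of $y$. This event is independent of the former one, and its probability tends to $0$ as $a\to\infty$ with $n\ge a+1$. □

## 4 BOUNDING PRUNING FOR EVERY DISTRIBUTION

This section proves the improved guarantee. It holds for every fixed evaluation set, and hence for a random one independent of $\mathcal T$ and $\mathcal D$.

**Theorem 4.1.** *In the same-distribution model, for all $d,\mu,\mathcal T_0,n,\mathcal E$ and $B$ with $L\ge3$,*

$$\mathbb EV_1\ \ge\ c\,L^{-\alpha}\,\ell^{-5}\ \mathbb EV^*.$$

### 4.1 Lists and Random Splits

We first remove the geometry, using the standard decomposition of a location objective by distance levels [3].

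*Definition 4.2.* **List System.** A list system has a finite ground set $X$ and, for each $e\in\mathcal E$, an ordered list of distinct elements of $X$. Each nonempty prefix $A$ of a list has a weight $w_A\ge0$. Prefixes of different lists are distinct objects. A *split* is a pair of disjoint sets $\mathcal T,\mathcal D\subseteq X$, and a prefix is *live* if it avoids $\mathcal T$. The gain $g(S)$ is the total weight of the live prefixes that meet $S$. The set $C_k$ consists of the first $k$ elements of $\mathcal D$ in each list, and $V^*,V_k$ are defined as before.

Suppose $X$ is a set of samples containing the random training and pool samples. For each $e$, list in order of distance the samples of $X$ that have its label and are closer than $G(e,\mathcal T_0)$. Let their distances be $d_1\le\dots\le d_t$, and put $d_{t+1}=G(e,\mathcal T_0)$. Give the $i$-th prefix the weight $(d_{i+1}-d_i)/2$.

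The weights telescope, so the two definitions of $g$ agree. Every candidate of the list system is also a geometric candidate. It therefore suffices to bound $V_1$ from below for list systems.

A *$(p,q)$-split* puts each element independently in $\mathcal T$ with probability $p$, in $\mathcal D$ with probability $q$, and otherwise in neither. Here $p,q>0$ and $p+q\le1$.

**Theorem 4.3.** *Consider a $(p,q)$-split of any list system, and let $\sigma=\min\{1,(1-q)/(1-p)\}$. If the real number $r\ge1$ and the integer $j\ge1$ satisfy $(1-p)^j\le r/(4L)$, then*

$$\mathbb EV^*\le\left(2r+\frac{16j^2}{q\,\sigma^{j/2+1}}\right)\mathbb EV_1 .$$

The next three subsections prove this theorem, with $p,q,r,j$ fixed.

### 4.2 Short and Popular Prefixes

For each split choose an optimal set $S^*$. Let $\mathcal A$ be the family of live prefixes that meet it, so that $\mathcal A$ has weight $V^*$. If the list of $e$ has at least $j$ elements, let $H_e$ be its prefix of length $j$.

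A member of $\mathcal A$ from the list of $e$ is *short* if its length is at most $j$. It is *popular* if it is longer and the members of $\mathcal A$ that meet $H_e$ have total weight above $V^*/2$. Let $U_{\rm s}$ and $U_{\rm p}$ be the total weights of the short and the popular members.

**Lemma 4.4.** $\mathbb EV^*\le 2r\,\mathbb EV_1+2\,\mathbb E[U_{\rm s}+U_{\rm p}]$.

*Proof.* Let $g_e$ be the weight of the members of $\mathcal A$ from the list of $e$. Each of them contains the first pool element of that list. Hence the sum of at most $B$ of the numbers $g_e$ is at most $V_1$.

Call $e$ *rich* if $g_e>V^*/(Br)$. If at least $B$ samples are rich, then $V^*\le rV_1$. Otherwise the rich samples contribute at most $V_1$. In both cases they contribute at most $rV_1$.

Let $I_e$ indicate that $H_e$ exists, is live, and meets members of $\mathcal A$ of total weight at most $V^*/2$. A member that is neither short nor popular comes from a list with $I_e=1$. Therefore

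$$V^*\le U_{\rm s}+U_{\rm p}+rV_1+\frac1{Br}\sum_eI_eV^*.\tag{1}$$

Let $V^e$ be the optimum when we may acquire only elements outside $H_e$ and count only prefixes that avoid $H_e$. Then $V^e\le V^*$, and $V^e$ is independent of the split on $H_e$. If $I_e=1$, the set $S^*\setminus H_e$ shows that $V^*\le2V^e$. Thus

$$\mathbb E[I_eV^*]\le2\Pr[H_e\text{ is live}]\ \mathbb EV^e\le\frac r{2L}\,\mathbb EV^*.$$

Since $N=BL$, the last term of (1) has expectation at most $\mathbb EV^*/2$. □

### 4.3 Reaching a Valuable Element

A path of length $j$ survives random deletion with probability $\sigma^j$. The next lemma loses only about the square root of this. Intuitively, paths that overlap little offer many chances to survive, while paths that overlap heavily do so at an element that is itself valuable.

**Lemma 4.5.** *Take a finite family of paths, each a sequence of at most $j$ distinct elements, with nonnegative weights of total $\omega>0$. Let $\varphi$ be a function on the elements such that*

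1. *$\varphi(y)$ is at least the total weight of the paths containing $y$;*
2. *$\varphi(y)\ge\omega/(2j)$ whenever $y$ ends a path.*

*Open each element independently with probability $\sigma$. Call $y$ reached if some path containing $y$ is open up to and including $y$. With $\max\emptyset=0$,*

$$\mathbb E\max_{y\text{ reached}}\varphi(y)\ \ge\ \frac{\omega\,\sigma^{j/2+1}}{4j}.$$

*Proof.* Put $\theta=\omega\sigma^{j/2}/(2j)$. Call $y$ *heavy* if $\varphi(y)\ge\theta$, and *light* otherwise. Every path ends in a heavy element. Its *stem* is the part before its first heavy element, and an empty stem counts as open.

Suppose that some stem is open with probability at least $1/2$. This event depends only on light elements. Given their states, the heavy element after an open stem is open with probability $\sigma$. The expected maximum is then at least $\theta\sigma/2$, as required.

Now suppose that the probability is below $1/2$. Let $J$ be the total weight of the fully open paths, and fix a path $P$. With probability above $1/2$, no stem disjoint from $P$ is open, and this event is independent of the states on $P$. When it occurs, every open path has a stem that meets $P$, so it contains a light element of $P$. Condition 1 then gives $J\le j\theta$. Hence

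$$\Pr[P\text{ is open and }J\le j\theta]\ge\sigma^j/2 .$$

Multiplying by the weight of $P$ and summing over all paths,

$$j\theta\,\Pr[J>0]\ \ge\ \mathbb E\big[J\,\mathbf 1\{J\le j\theta\}\big]\ \ge\ \omega\sigma^j/2 .$$

So $\Pr[J>0]\ge\sigma^{j/2}$. When $J>0$ the end of a path is reached, and condition 2 completes the proof. □

Given the split, open each element outside $\mathcal T$ independently with probability $\sigma$. Choose at most $B$ fully open prefixes, each of length at most $j$, to maximize the weight of the live prefixes that meet their union. Let $Z$ be this maximum. It depends only on $\mathcal T$ and the set of open elements.

**Lemma 4.6.** $\mathbb EZ\ge\dfrac{\sigma^{j/2+1}}{8j}\,\mathbb E[U_{\rm s}+U_{\rm p}]$.

*Proof.* Condition on the split, and ignore families of weight zero. We give two lower bounds on $Z$.

First, assign each short member $A$ to an element $h\in A\cap S^*$. For a fixed $h$, cut each member assigned to it just after $h$, obtaining a path of weight $w_A$. Let $\varphi_h(y)$ be the weight of the members assigned to $h$ that contain $y$. Lemma 4.5 applies, because $\varphi_h(h)$ is the total weight of these paths.

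For each $h$, choose an open prefix ending at a reached element that maximizes $\varphi_h$, if any element is reached. This gives at most $B$ prefixes. The groups of members are disjoint, so the maxima add. The conditional expectation of $Z$ is thus at least $U_{\rm s}\sigma^{j/2+1}/(4j)$.

Second, let $\varphi(y)$ be the weight of all members of $\mathcal A$ containing $y$. Each popular member has, among its first $j$ elements, one with $\varphi(y)\ge V^*/(2j)\ge U_{\rm p}/(2j)$. Cut it just after that element, and apply Lemma 4.5 to all the resulting paths. A single open prefix then gives the lower bound $U_{\rm p}\sigma^{j/2+1}/(4j)$.

Averaging the two bounds proves the lemma. □

### 4.4 From Live Prefixes to Candidates

An element of the pool is a candidate when its predecessors in some list all avoid the pool. For $i$ predecessors this has probability $(1-q)^i$. The next lemma lets us count the factor $(1-p)^i$, already paid for avoiding the training set, toward this cost. Only $\sigma^i$ remains, which explains the transition at $\lambda=1$. The proof replaces one coordinate at a time, as in the inequalities of McDiarmid [10] and van den Berg and Kesten [1].

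**Lemma 4.7.** $\mathbb EV_1\ge(q/j)\,\mathbb EZ$.

*Proof.* A *certificate* is a pair $(W,Y)$ of disjoint subsets of $X$ with $|Y|\le B$, such that each $y\in Y$ occurs in some list in which all its predecessors lie in $W$. Given $F,O,Q\subseteq X$, its value is

$$\mathbf 1\{W\subseteq O\}\ \mathbf 1\{Y\subseteq Q\}\sum_{A:\ A\cap Y\ne\emptyset,\ A\cap W=\emptyset,\ A\setminus Y\subseteq F}w_A .$$

Let $\Phi(F,O,Q)$ be the largest value of a certificate. If $W$ avoids $\mathcal D$ and $Y\subseteq\mathcal D$, then $Y\subseteq C_1$. If also $A\setminus Y$ avoids $\mathcal T$, then $A$ is live. Therefore

$$V_1\ge\Phi(X\setminus\mathcal T,\ X\setminus\mathcal D,\ \mathcal D).\tag{2}$$

*Changing the coupling.* Each element has three bits, recording its membership in $F$, $O$ and $Q$. In (2) the triples of different elements are independent, and the bits have means $1-p$, $1-q$ and $q$. Take independent uniform variables $u_x\in[0,1]$ and define

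$$F'=\{x:u_x\le1-p\},\qquad O'=\{x:u_x\le1-q\},\qquad Q'=\{x:u_x\le q\}.$$

Fix an element $x$ and the bits of all other elements. A certificate uses only the $O$-bit of $x$ if $x\in W$, only its $Q$-bit if $x\in Y$, and only its $F$-bit otherwise. Its value is nondecreasing in that bit.

For each threshold $t$, the event $\Phi>t$ is therefore either certain or a union of events of the form "this bit of $x$ equals 1". The probability of a union is at least the largest of the individual probabilities, with equality for nested events. The primed bits have the same means and are nested. So replacing the triple of $x$ by its primed version cannot increase $\mathbb E\Phi$. Doing this for each $x$ in turn gives

$$\mathbb EV_1\ge\mathbb E\,\Phi(F',O',Q').\tag{3}$$

*Finding a certificate.* The pair $(F',F'\cap O')$ has the same law as the pair formed by $X\setminus\mathcal T$ and the set of open elements. We may thus regard $Z$ as a function of $(F',O')$. Condition on these two sets, and take open prefixes attaining $Z$.

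The *depth* of an element of their union is the least position at which it occurs in one of them. Let $Y_i$ be the set of elements of depth $i$, and $W_i$ the set of elements of smaller depth. Each chosen prefix has at most one element at position $i$, and its predecessors have smaller depth. Hence $(W_i,Y_i)$ is a certificate, and $W_i\subseteq O'$.

Every prefix counted by $Z$ lies in $F'$, and it meets $Y_i$ while avoiding $W_i$ for exactly one $i\le j$. For some $i$, these prefixes have weight at least $Z/j$. For $y\in Y_i$, the variable $u_y$ is conditionally uniform on $[0,\min\{1-p,1-q\}]$, so $y\in Q'$ with probability at least $q$. The certificate $(W_i,Y_i\cap Q')$ therefore has conditional expected value at least $qZ/j$. Now apply (3). □

Lemmas 4.4, 4.6 and 4.7 together prove Theorem 4.3.

### 4.5 Independent Samples

*Proof of Theorem 4.1.* Choose $p$ and $q=\lambda p$ with

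$$\frac1{3\ell}\le p+q\le\frac1{2\ell}.\tag{4}$$

Let $X$ consist of a Poisson number of draws from $\mu$, with mean $n/p$. By Poisson thinning, a $(p,q)$-split of $X$ produces the same-distribution model. Condition on $X$ and its keys, and apply Theorem 4.3 with

$$r=L^\alpha,\qquad j=\big\lceil p^{-1}\ln(4L^{1-\alpha})\big\rceil .$$

Then $(1-p)^j\le r/(4L)$ and $j^2/q=O(\ell^5)$.

Put $\beta=\max\{0,\lambda-1\}$. We have $\ln(1/\sigma)\le\beta p/(1-q)\le\beta p(1+1/\ell)$, and $\beta(1-\alpha)/2=\alpha$. Hence

$$(j/2+1)\ln(1/\sigma)\le\tfrac12\beta(1-\alpha)\ell+O(1)=\alpha\ell+O(1).$$

The factor in Theorem 4.3 is thus $O(L^\alpha\ell^5)$, uniformly in $X$. Averaging over $X$ finishes the proof. □

Exact sample sizes cost only an additive term.

**Theorem 4.8.** *In the exact-size variant, fix $\mathcal E$ and let $\Delta=\max_eG(e,\mathcal T_0)$. Then*

$$\mathbb EV_1\ge c\,L^{-\alpha}\ell^{-5}\,\mathbb EV^*-c'N\Delta\exp(-c''n^{1/3}/\ell).$$

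*Proof.* All gains are at most $N\Delta$, so we may assume that $n$ is large. Let $X$ consist of $M=\lceil2(1+\lambda)n\ell\rceil$ draws, and condition on it. The numbers $p=n/M$ and $q=\lambda n/M$ satisfy (4). The exact-size variant is a uniformly random split of $X$ with sizes $(n,\lambda n)$.

Cut every list after $t=\lfloor\varepsilon n^{1/3}\rfloor$ elements, for a small constant $\varepsilon$. This cannot increase $V_1$. It lowers $\mathbb EV^*$ by at most $N\Delta(1-p)^t$, which fits in the error term. We work with the cut lists from now on.

Order $X$ at random, and obtain a split of sizes $(a,b)$ by taking the first $a$ and the last $b$ elements. Call $(a,b)$ *typical* if each coordinate is within $n^{2/3}$ of $(n,\lambda n)$. Given the split for one typical pair, passing to another changes the status of any given element with probability $O(n^{-1/3})$.

A prefix counted by an optimal solution still counts if its elements keep their status. For $V_1$ we also require this of one list that made its covering element a candidate. At most $2t$ elements are involved, so for small $\varepsilon$ the prefix survives with probability at least $1/2$. Thus $\mathbb EV^*$ and $\mathbb EV_1$ each vary by at most a factor $2$ over typical pairs.

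A $(p,q)$-split is uniform given its sizes. By the Chernoff bound, its sizes are typical except with probability $\exp(-\Omega(n^{1/3}))$. The bound just proved for $(p,q)$-splits therefore transfers with the stated error. □

## 5 A MATCHING DISTRIBUTION

We now show that the exponent $\alpha$ cannot be lowered. The construction hides useful samples, called hubs, behind decoys. Each decoy is rare enough that the training set sometimes misses it, but common enough that the larger pool seldom does.

**Theorem 5.1.** *Fix $\lambda>1$ and $\eta>0$. Let $N=\eta n$, let $L=N/B$ be sufficiently large, and let $1\le k\le\ell$. There are a two-label distribution $\mu$ on the unit sphere in dimension $O(\log n)$ and a set $\mathcal T_0$ with the following property. If $\mathcal E$ is also drawn from $\mu$, every resulting instance is loss-free, $\mathbb EV^*>0$, and*

$$\mathbb EV_k\le c\,(6\ell/k)^k\,L^{-\alpha}\ \mathbb EV^*.$$

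*This holds for both Poisson and exact sizes.*

### 5.1 Construction

Put

$$a=\frac{2\ell}{\lambda+1},\qquad K=\Big\lfloor\frac n{5aB}\Big\rfloor,\qquad M=\lceil(1+\lambda)nN^2\rceil .$$

For large $L$ we have $1\le a\le\ell$, $B\le n/5$ and $n/(10aB)\le K\le L/\eta$.

There are $B$ *groups* $h$, each with $K$ *spokes* $(h,i)$. Take orthonormal vectors $z,\bar z,u_h,v_{hi}$. Table 1 describes $\mu$. Each hub and each probe is completed to a unit vector along its own new orthogonal direction. Within each hub set and each probe set the mass is uniform.

Table 1. The Hard Distribution

| Points | Position | Mass |
|---|---|---|
| one decoy per spoke | $0.8z+0.6v_{hi}$ | $a/n$ per spoke |
| $M$ hubs per group | $0.5z+0.4u_h+\cdots$ | $1/n$ per group |
| $M$ probes per spoke | $0.15z+0.2u_h+0.2v_{hi}+\cdots$ | $1/(5BK)$ per spoke |
| second-label point | $\bar z$ | $1/5$ |
| anchor | $z$ | the rest, at least $1/5$ |

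All points except $\bar z$ have the first label, and $\mathcal T_0=\{z,\bar z\}$. Points with different labels are at distance exactly $\sqrt2$, so every instance is loss-free.

A probe has inner product $0.24$ with its own decoy, $0.155$ with the hubs of its group, $0.15$ with $z$, and at most $0.12$ with every other point. A hub has inner product $0.5$ with $z$ and at most $0.41$ with every other point. For a decoy these two numbers are $0.8$ and $0.64$. Consequently:

(a) The points nearest to a probe are, in order, itself, its decoy, the hubs of its group, and $z$.

(b) The points nearest to a hub or a decoy are itself and then $z$.

These comparisons have constant slack, and we use no other property of the first-label distances. The Johnson–Lindenstrauss lemma [6] embeds any $P$ Euclidean points in dimension $O(\varepsilon^{-2}\log P)$, preserving distances within a factor $1\pm\varepsilon$. Apply it with a small constant $\varepsilon$ to the origin and the first-label points. Rescale these points to unit length, and place $\bar z$ on a new axis. The dimension becomes $O(\log n)$, while (a), (b) and loss-freeness remain true.

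### 5.2 Analysis

*Proof of Theorem 5.1.* To bound $V^*$ from below, acquire one hub from each group whose hubs meet the pool. An evaluation sample is a probe with probability $1/5$. Its own location, its decoy and the hubs of its group have total mass at most $(a+2)/n$. Since $a=O(\log n)$, the training set misses all of them with probability at least $\frac12\exp(-a-2)$, for either kind of sizes. Independently, the pool contains a hub of the group with probability at least $1/2$. By (a), the probe then gains a positive constant. Hence

$$\mathbb EV^*=\Omega\big(N\exp(-a)\big).\tag{5}$$

Call an outcome *exceptional* if the pool has fewer than $k$ copies of $z$, or if an evaluation sample shares a hub or probe location with a pool sample. This has probability at most $\exp(-\Omega(n))+\lambda nN/M=O(1/N)$. Each evaluation sample gains at most $1$, so exceptional outcomes contribute $O(1)$ to $\mathbb EV_k$. In all other outcomes, only decoys and hubs give any gain.

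*Decoys.* A decoy helps only the evaluation samples located at that decoy or at a probe of its spoke. Their number $N_{hi}$ is binomial with mean at most $3\eta\ell$, so $\mathbb E\exp(N_{hi})\le\exp(6\eta\ell)$. Put $\tau=(6\eta+1)\ell$. Any $B$ decoys gain at most $B\tau+\sum_{h,i}\exp(N_{hi}-\tau)$. The expectation of this bound is at most $B\tau+BK/L=O(B\ell)$.

*Hubs.* By (a) and (b), the copies of $z$ hide a hub of group $h$ from every first-label evaluation sample except the probes of that group. So the hub can be a candidate only if some decoy of the group has fewer than $k$ copies in the pool.

Let $\xi$ count the pool copies of one decoy, and put $\zeta=k/(2\ell)\le1$. For either kind of sizes, $\mathbb E\zeta^\xi\le\exp(-\lambda a(1-\zeta))$. Since $\lambda a\le2\ell$,

$$\Pr[\xi<k]\le\zeta^{-k}\exp(-\lambda a+k)\le(6\ell/k)^k\exp(-\lambda a).$$

A hub helps only probes of its group whose decoy is missing from $\mathcal T$. A given decoy is missing with probability at most $\exp(-a)$, independently of $\mathcal D$ and $\mathcal E$. A union bound over the $K$ decoys of a group shows that all candidate hubs together have expected gain at most

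$$N\exp(-a)\cdot K\,(6\ell/k)^k\exp(-\lambda a).$$

Adding the contributions and dividing by (5),

$$\frac{\mathbb EV_k}{\mathbb EV^*}=O\Big(\frac{\ell\exp(a)}L+(6\ell/k)^k\,L\exp(-\lambda a)\Big).$$

The choice of $a$ makes both $\exp(a)/L$ and $L\exp(-\lambda a)$ equal to $L^{-\alpha}$. Finally, $\ell\le(6\ell/k)^k$ for $1\le k\le\ell$. □

The two bounds determine the exponent.

**Theorem 5.2.** *Fix $\lambda,\eta>0$. If $L\to\infty$ and $1\le k=o(\log L)$, the pruning ratio of Definition 2.2 satisfies $R_k=L^{-\alpha+o(1)}$.*

*Proof.* The lower bound follows from Theorem 4.1 and $V_k\ge V_1$. For $\lambda\le1$, the upper bound is $R_k\le1$. For $\lambda>1$ it follows from Theorem 5.1, because $(6\ell/k)^k=L^{o(1)}$ when $k=o(\ell)$. □

## 6 GUIDANCE FOR CHOOSING A PRUNING RULE

This section describes how to avoid the polynomial factor when $\lambda>1$. All statements concern the gain in the Poisson model, with any fixed $\mathcal E$.

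### 6.1 Thinning the Pool

Algorithm 1 discards pool samples before searching for neighbors. A data provider can run its first two lines knowing only $\mathcal E$ and $\lambda$, and then expose at most $N$ samples.

**Algorithm 1** Thinned Pruning

**Input:** $\mathcal T$, $\mathcal E$, $\mathcal D$, budget $B$, ratio $\lambda>1$

1. Form $\mathcal D'$ by keeping each pool sample independently with probability $1/\lambda$.
2. Let $C$ contain the nearest same-label neighbor in $\mathcal D'$ of each $e\in\mathcal E$.
3. Acquire up to $B$ samples from $C$, each time taking one of largest marginal gain.

**Theorem 6.1.** *The expected gain of Algorithm 1 is at least $c_0\,\mathbb EV^*/(\lambda\ell^5)$, where $c_0>0$ is an absolute constant and $V^*$ refers to the whole pool.*

*Proof.* A live prefix that meets $S^*$ also meets $S^*\cap\mathcal D'$ with probability at least $1/\lambda$. So thinning retains a fraction $1/\lambda$ of the expected optimum. The thinned pool follows the same-distribution model with ratio $1$, where Theorem 4.1 has exponent $0$. Finally, $g$ is monotone and submodular with $g(\emptyset)=0$, so greedy selection obtains at least $0.63$ of the best gain within $C$ [11]. □

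On the distribution of Section 5, Algorithm 1 therefore beats every algorithm restricted to $C_k$, for $k=o(\log L)$, by a factor $L^{\alpha-o(1)}$ in expected gain.

### 6.2 Keeping More Neighbors

The range $k=o(\log L)$ in Theorem 5.2 cannot be widened to $k=O(\log L)$.

**Theorem 6.2.** *Let $j=\lceil\ln(4L)/\ln(1+1/\lambda)\rceil$. If $k\ge j$, then $\mathbb EV_k\ge\mathbb EV^*/(4j+4)$.*

*Proof.* Let $X$ consist of the random training and pool samples. Apply Lemma 4.4 with $p=1/(1+\lambda)$, $q=1-p$ and $r=1$. Every live prefix now lies in $\mathcal D$, so its first $j$ elements lie in $C_k$. This gives $U_{\rm s}\le V_k$. If a popular member exists, one of its first $j$ elements has gain at least $V^*/(2j)$. Hence $U_{\rm p}\le2jV_k$. □

A model owner who is willing to disclose the radii $G(e,\mathcal T)$ has a simpler option: keep every same-label pool sample inside them. This preserves the whole gain. Along each list, a sample belongs to the pool independently with probability $\lambda/(1+\lambda)$, so at most $\lambda N$ samples are kept in expectation. The polynomial factor thus comes from the fixed number of neighbors, rather than from the size of the candidate set.

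## 7 RELATED WORK

**Confidence-oriented Acquisition.** The problem, the pruning rule, the same-distribution assumption and the ratio $B/|\mathcal E|$ are due to Li, Yu and Koudas [8]. The confidence measure comes from Chouraqui et al. [2]. We know of no earlier analysis of this rule in terms of $|\mathcal D|/|\mathcal T|$.

**Sparsified Facility Location.** The gain is a facility location function, and the closest general results keep only the largest benefits of each client. Wei, Iyer and Bilmes [13] analyze this for independent random preference orders and large budgets. Lindgren, Wu and Dimakis [9] allow arbitrary nonnegative benefits. In our notation, they show that about $|\mathcal D|/B$ neighbors are sufficient, and in the worst case necessary, for their sparsification to lose only a constant factor, up to logarithms. For constant $k$ and proportional set sizes, their guarantee still has exponent $1$. Our preference orders are arbitrary, and the improvement comes from the random training set.

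**Candidate Pruning.** Indyk et al. [5] study the cost of keeping only the nearest neighbor of each query in a minimization problem, and prove logarithmic-type bounds on it. Kuhnle [7] gives tight bounds for pruning the ground set of a monotone submodular function with a value oracle. The rule studied here never evaluates the objective. Points that are close to many others in high dimension are studied as hubs by Radovanović et al. [12].

**Correlation Inequalities.** The replacement step in Lemma 4.7 is a classical idea from percolation [1, 10], and Goldstein and Rinott [4] give functional inequalities of this kind. What we add is the certificate that makes the idea apply to pruning, together with Lemmas 4.4 and 4.5, which produce the exact exponent.

## 8 CONCLUSION

The ratio $B/|\mathcal E|$ for neighbor-based pruning is optimal for the gain on arbitrary instances, and it has no counterpart when the loss is unrestricted. For same-distribution samples of Poisson sizes and $k=o(\log(|\mathcal E|/B))$, the optimal exponent for the expected gain is $\max\{0,(\lambda-1)/(\lambda+1)\}$. Thinning the pool reduces it to zero. The right logarithmic factors remain open, as does the exact exponent when $k$ is a small constant multiple of $\log(|\mathcal E|/B)$.
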